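# Sharp Convergence of Alternating Minimization for Sparse Reduced-Rank Regression with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse reduced-rank regression predicts many responses from a few latent factors that share a small set of features. The fitting problem is nonconvex, and a standard algorithm alternates a group lasso step with a Procrustes step. Qian et al. (2020) proved local linear convergence of this algorithm. Their theorem needs an invertible Gram matrix and a sufficiently small penalty, and its rate deteriorates with the condition number of the design. We prove a theorem that applies to any design and penalty, with an explicit region of convergence and an explicit rate.

Let $s_1\ge s_2\ge\cdots$ be the singular values of the least squares fit, let $r$ be the rank, and let $g_0$ be the optimal value without penalty. Once the objective $g$ is below $g_0+s_r(s_r-s_{r+1})/2$, each iteration multiplies the gap to the global minimum by at most
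$$\left(\frac{s_rs_{r+1}}{s_r^2-2(g-g_0)}\right)^4 .$$
Both the level and the factor are best possible for every spectrum with $s_r>s_{r+1}>0$. We also bound the probability that a random start fails to reach this region. In a sparse high-dimensional model with sufficient signal, we prove linear convergence to the exact global minimum at a penalty of the statistically optimal order.

## Contents

1. Introduction
2. Sparse Reduced-Rank Regression
3. Alternating Minimization
4. Convergence Analysis
5. Application: Ultrahigh-Dimensional Sparse Models
6. Related Work
7. Summary and Discussion

Appendix A. Additional Proofs

## 1 Introduction

Population cohorts record many correlated outcomes together with a very large number of genetic features. Sparse reduced-rank regression (SRRR) suits such data because it selects features and pools information across outcomes in one fit (Bunea et al., 2012; Chen, Huang, 2012). Qian et al. (2020) scaled SRRR to the UK Biobank by combining alternating minimization with variable screening, and gave a local convergence theorem. Their application raises two kinds of questions that the theorem leaves open.

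**Statistics** Genetic features are strongly correlated and may outnumber the samples. The penalty must also be large enough to suppress noise. We would like a guarantee that survives in this regime.

**Computation** A run can end at a local minimum that is not global. We would like to know which starting points avoid this, whether success can be checked during the run, and how many iterations are needed.

### 1.1 Reduced-Rank Regression

Let $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$, $Y\in\mathbb R^{n\times q}$ and $1\le r<q$. Write $\hat Y$ for the orthogonal projection of $Y$ onto the column space of $X$. Its singular values, padded with zeros if necessary, are $s_1\ge\dots\ge s_q\ge0$. When $X^\top X$ is invertible, they are the singular values of $(X^\top X)^{-1/2}X^\top Y$.

Let $N\in\mathbb R^{q\times r}$ hold the leading right singular vectors of $\hat Y$, and choose any $U_0$ with $XU_0=\hat YN$. Then $U_0N^\top$ minimizes $\frac12\|Y-XB\|_F^2$ over matrices of rank at most $r$, with value
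$$g_0=\tfrac12\Big(\|Y\|_F^2-\sum_{i\le r}s_i^2\Big).$$

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_i(\cdot)$ for the $i$th largest singular value. The group lasso norm is $\|U\|_{2,1}=\sum_j\|U_{j\cdot}\|$. A *frame* is a matrix $V\in\mathbb R^{q\times r}$ with $V^\top V=I$, and $P_V^\perp=I-VV^\top$.

### 1.2 Local Convergence with a Sparsity Penalty

Suppose that $X^\top X$ has extreme eigenvalues $\sigma_{\max}^2\ge\sigma_{\min}^2>0$. Theorem 2 of Qian et al. (2020), which builds on Dubois et al. (2019), asserts the existence of $\bar\lambda>0$ with the following property. For each penalty level $0\le\lambda<\bar\lambda$ and each $0\le\mu<\sigma_{\min}^2(1-s_{r+1}^2/s_r^2)$, there is a sublevel set on which one iteration multiplies the optimality gap by at most
$$1-\min\left(\tfrac12,\ \mu/\sigma_{\max}^2\right).\tag{1}$$

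Our Theorem 1 removes the invertibility assumption and the condition number, and identifies the sublevel set. Theorem 2 shows that its level and rate cannot be improved. Theorems 3 and 4 pass from local convergence to convergence from a random start.

## 2 Sparse Reduced-Rank Regression

For $\lambda\ge0$, SRRR minimizes
$$g(U,V)=\tfrac12\|Y-XUV^\top\|_F^2+\lambda\|U\|_{2,1}$$
over $U\in\mathbb R^{p\times r}$ and frames $V$. We denote a global minimizer by $(U^*,V^*)$, and put $B^*=U^*V^{*\top}$ and $\Delta(U,V)=g(U,V)-g(U^*,V^*)$.

Minimizing $g$ is the same as maximizing
$$\Gamma(U,V)=\|Y\|_F^2-2g(U,V)=2\langle\hat YV,XU\rangle-\|XU\|_F^2-2\lambda\|U\|_{2,1}.$$
The quantity that governs convergence is the **margin**
$$m(U,V)=\Gamma(U,V)-\sum_{i<r}s_i^2=s_r^2-2\big(g(U,V)-g_0\big).$$
It never exceeds $s_r^2$, and it can be computed without knowing the optimum.

## 3 Alternating Minimization

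We say that $U$ is *optimal for* $V$ if it minimizes $g(\cdot,V)$. Similarly, $V$ is optimal for $U$ if it minimizes $g(U,\cdot)$ over frames. Starting from a frame $V^0$, the algorithm repeats two steps:

- **U-step:** choose $U^{k+1}$ optimal for $V^k$.
- **V-step:** choose $V^{k+1}$ optimal for $U^{k+1}$.

Ties may be broken arbitrarily. We write $\Delta_k$ and $m_k$ for the gap and margin at $(U^k,V^k)$. Neither step decreases the margin.

### 3.1 The U-Step

After a U-step, the margin bounds the weakest fitted factor from below.

**Lemma 1.** *Let $U$ be optimal for $V$. Put $T=XU$, $R=\hat YV-T$ and $S=V^\top\hat Y^\top T$. Then $T^\top R$ and $S$ are symmetric, $T^\top R\succeq0$, $S\succeq T^\top T$, and*
$$\Gamma(U,V)=\|T\|_F^2,\qquad \sigma_r(\hat YV)^2\ge\sigma_r(T)^2\ge m(U,V).$$
*Moreover, for every $U'$ and every frame $V'$,*
$$\Gamma(U',V')\le\|T+\hat Y(V'-V)\|_F^2-\|XU'-T-\hat Y(V'-V)\|_F^2.\tag{2}$$

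*Proof.* The Karush–Kuhn–Tucker (KKT) conditions of the group lasso are
$$\|x_j^\top R\|\le\lambda\ \text{ for all }j,\qquad x_j^\top R=\lambda U_{j\cdot}/\|U_{j\cdot}\|\ \text{ if }U_{j\cdot}\ne0.\tag{3}$$
Hence $\Lambda=T^\top R=\lambda\sum_{j:U_{j\cdot}\ne0}U_{j\cdot}^\top U_{j\cdot}/\|U_{j\cdot}\|$ is symmetric positive semidefinite, with trace $\lambda\|U\|_{2,1}$. This gives $S=T^\top T+\Lambda$ and $\Gamma(U,V)=\|T\|_F^2$.

Since $(\hat YV)^\top\hat YV=T^\top T+2\Lambda+R^\top R$, we have $\sigma_i(T)\le\sigma_i(\hat YV)\le s_i$. Therefore $\sigma_r(T)^2\ge\|T\|_F^2-\sum_{i<r}s_i^2=m(U,V)$.

Finally, (3) implies $\lambda\|U'\|_{2,1}\ge\langle R,XU'\rangle$. Thus $\Gamma(U',V')\le2\langle\hat YV'-R,XU'\rangle-\|XU'\|_F^2$, and completing the square gives (2). □

### 3.2 The V-Step

After a V-step, the margin bounds the strongest omitted direction from above.

**Lemma 2.** *Let $V$ be optimal for $U$, and put $T=XU$. Then $T^\top\hat YP_V^\perp=0$. If $m=m(U,V)>0$, then also*
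$$\|\hat YP_V^\perp\|^2\le s_r^2s_{r+1}^2/m .$$

*Proof.* A frame maximizing $\langle V,\hat Y^\top T\rangle$ attains the value $\|\hat Y^\top T\|_*$. It therefore maps each right singular vector of $\hat Y^\top T$ with nonzero singular value to the corresponding left singular vector. So the columns of $\hat Y^\top T$ lie in the span of $V$, which is the first claim.

Let $w$ be a unit vector orthogonal to $V$ with $y=\hat Yw\ne0$. Put $Z=(I-yy^\top/\|y\|^2)\hat YV$ and $h_i=\sigma_i(Z)^2\le s_i^2$. Since $T^\top y=0$,
$$\Gamma(U,V)\le2\langle Z,T\rangle-\|T\|_F^2\le\sum_{i\le r}h_i .$$
Thus $\sum_{i\le r}(s_i^2-h_i)\le s_r^2-m$. Using $\prod(1-u_i)\ge1-\sum u_i$ for $u_i\in[0,1]$, we get
$$\prod_{i\le r}\frac{h_i}{s_i^2}\ge1-\sum_{i\le r}\frac{s_i^2-h_i}{s_i^2}\ge\frac m{s_r^2}.$$
The Gram determinant of $(\hat YV,\hat Yw)$ equals $\|y\|^2\prod_{i\le r}h_i$. It is at most $\prod_{i\le r+1}s_i^2$, because $(V,w)$ has orthonormal columns. Hence $\|y\|^2\le s_r^2s_{r+1}^2/m$. □

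### 3.3 One Full Iteration

To use (2), we need to control $\hat Y$ on the difference of two frames. That difference is in general orthogonal to neither frame. The next lemma shows that the bounds on the two orthogonal complements nevertheless transfer without loss.

**Lemma 3.** *Let $V,V'$ be frames such that $V^\top V'$ is symmetric positive semidefinite. Suppose that $\|\hat YP_V^\perp\|^2\le b<\sigma_r(\hat YV)^2$, and that the same holds for $V'$. Then*
$$\|\hat Y(V'-V)\|_F^2\le b\,\|V'-V\|_F^2 .$$

*Proof.* Multiplying both frames on the right by one orthogonal matrix, we may assume that $V^\top V'$ is diagonal. Let $v,v'$ be corresponding columns, put $c=v^\top v'\ge0$, and define $Q(x)=\|\hat Yx\|^2-b\|x\|^2$. Every quadratic form satisfies
$$Q(v'-cv)+Q(v-cv')=2c\,Q(v'-v)+(1-c)^2\big(Q(v)+Q(v')\big).$$
The left side is nonpositive, since $v'-cv$ is orthogonal to $V$ and $v-cv'$ is orthogonal to $V'$. Also $Q(v),Q(v')>0$. It follows that $c>0$ and $Q(v'-v)\le0$. Summing over the columns proves the lemma. □

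**Lemma 4.** *Let $V$ be optimal for $U$, let $U^+$ be optimal for $V$, and let $V^+$ be optimal for $U^+$. Suppose that $0\le b<a$ satisfy*
$$\|\hat YP_V^\perp\|^2,\ \|\hat YP_{V^*}^\perp\|^2\le b,\qquad \sigma_r(XU^+)^2,\ \sigma_r(XU^*)^2\ge a .$$
*Then, with $\rho=b/a$,*
$$\Delta(U^+,V)\le\rho\,\Delta(U,V),\qquad\Delta(U^+,V^+)\le\rho\,\Delta(U^+,V),$$
*and $\|X(UV^\top-B^*)\|_F^2\le10\,\Delta(U,V)/(1-\rho)$.*

The proof is in Appendix A.1. Inequality (2) and Lemma 3 bound the remaining gap by a concave quadratic in $V^*-V$. We then compare this quadratic with the progress made by each step.

## 4 Convergence Analysis

### 4.1 The Region of Convergence and the Rate

**Theorem 1.** *Let $X$, $Y$ and $\lambda\ge0$ be arbitrary. Suppose that $V$ is optimal for $U$ and that*
$$m=m(U,V)>s_rs_{r+1},\quad\text{equivalently}\quad g(U,V)<g_0+\tfrac12s_r(s_r-s_{r+1}).\tag{4}$$
*Then the next iterate satisfies*
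$$\Delta(U^+,V^+)\le\left(\frac{s_rs_{r+1}}{m}\right)^4\Delta(U,V),\tag{5}$$
*and, for every global minimizer,*
$$\|X(UV^\top-B^*)\|_F^2\le\frac{10\,\Delta(U,V)}{1-(s_rs_{r+1}/m)^2}.\tag{6}$$
*Condition (4) holds at all later iterates. In particular, all global minimizers have the same fit $XB^*$, and the fitted values converge to it linearly.*

*Proof.* The pairs $(U^+,V)$ and $(U^*,V^*)$ have margin at least $m$, and each of $U^*,V^*$ is optimal for the other. By Lemmas 1 and 2, the hypotheses of Lemma 4 hold with $a=m$ and $b=s_r^2s_{r+1}^2/m<m$. This gives (5) and (6). The remaining claims follow because the margin is nondecreasing. □

The design enters the level and the rate only through $\hat Y$. No uniqueness of the group lasso solution, and no stability of its active set, is needed.

To compare with (1), suppose that $\delta=s_r^2-s_{r+1}^2>0$. On the set $\{g\le g_0+\delta/8\}$ we have
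$$m\ge s_r^2-\delta/4=\tfrac34s_r^2+\tfrac14s_{r+1}^2\ge s_r^{3/2}s_{r+1}^{1/2}.$$
On this set (4) holds, and (5) gives
$$\Delta(U^+,V^+)\le(s_{r+1}/s_r)^2\,\Delta(U,V).\tag{7}$$
This factor is smaller than (1) for every admissible $\mu$. The set contains $(U_0,N)$ whenever $\lambda\|U_0\|_{2,1}\le\delta/8$. Theorem 1 therefore implies the theorem of Qian et al. (2020), with the explicit value $\bar\lambda=\delta/(8\|U_0\|_{2,1})$.

### 4.2 Optimality of the Level and the Rate

**Theorem 2.** *Fix $s_1\ge\dots\ge s_q\ge0$ with $s_r>s_{r+1}>0$, and fix $\eta>0$. Each of the following occurs in some problem with these singular values, an invertible $X$ and $0<\lambda<\eta$.*

*(a) The algorithm has a fixed point with margin greater than $s_rs_{r+1}-\eta$ that is a local minimizer of $g$ but not a global one.*

*(b) For any prescribed $h\in(s_rs_{r+1},s_r^2)$, there is a run with*
$$\Big|\lim_km_k-h\Big|<\eta,\qquad\Big|\lim_k\frac{\Delta_{k+1}}{\Delta_k}-\Big(\frac{s_rs_{r+1}}h\Big)^4\Big|<\eta .$$

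Thus no lower threshold in (4), and no smaller factor in (5), is valid as a function of the spectrum and the margin. Both examples use a pair of nearly collinear features. They are constructed in Appendix A.2.

### 4.3 Initialization and Warm Start

**Corollary 1.** *(a) If $2\lambda\|U_0\|_{2,1}<s_r(s_r-s_{r+1})$, the algorithm started at the unpenalized solution converges linearly to the global minimum.*

*(b) Consider a decreasing sequence of penalties, with each run started at the last iterate of the preceding run. If an iterate satisfies (4), then so does every later iterate, at that penalty and at all smaller ones.*

*Proof.* The frame $N$ is optimal for $U_0$, and $m(U_0,N)=s_r^2-2\lambda\|U_0\|_{2,1}$. This gives (a). For (b), lowering $\lambda$ cannot decrease the margin of a fixed pair, and it does not affect the V-step. □

One successful check of (4) therefore guarantees that the rest of a warm-started path is attracted to global minima. For a smaller penalty, very little is required of the start.

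**Theorem 3.** *Let $X$ be arbitrary and $\delta>0$. Put $\gamma=\delta/s_r^2$ and $\omega=\lambda\|U_0\|_{2,1}$. Suppose that $c_0=\sigma_r(N^\top V^0)$ is positive and at least $24\omega/\delta$. Then (4) holds and $\Delta_{k+1}\le(1-\gamma)\Delta_k$ for all*
$$k\ge2+\frac8\gamma\log\frac{4\sum_{i\le r}s_i^2}{\delta c_0}.$$
*A uniformly random frame $V^0$ meets the hypothesis with probability at least $1-48\sqrt{rq}\,\omega/\delta$.*

The proof, in Appendix A.3, first controls the angle between $V^k$ and $N$. It then shows that the objective falls until Theorem 1 applies.

The failure probability cannot be removed, however small the penalty. Take $r=1$, $X=I_q$, $Y=\operatorname{diag}(2,1,\dots,1)$ and $0<\lambda<q^{-1/2}$, so that $\omega/\delta=2\lambda/3$. Suppose that $|V^0_1|\le\lambda/2$. Soft thresholding removes the first coordinate and retains at least one other, and the same happens at every later iteration. Then $\Gamma\le1$ throughout the run, although $(2-\lambda)^2>1$ is attainable. This event has probability of order $\lambda\sqrt q$, which matches the bound in Theorem 3 up to a constant.

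## 5 Application: Ultrahigh-Dimensional Sparse Models

When $X$ has rank $n$, we have $\hat Y=Y$, so $s_{r+1}$ reflects all of the noise. A single iteration, however, involves only a few features. Since Lemma 4 holds for every design, we can apply it to those features alone.

Suppose that $Y=XB^\circ+E$, with $X$ fixed and the rows of $E$ independent $\mathcal N(0,\Sigma_E)$, where $\Sigma_E\preceq\sigma^2I$ and $\sigma>0$. Let $B^\circ=U^\circ V^{\circ\top}$ have rank $r$ and $J$ nonzero rows, with $V^\circ$ a frame. Put $\ell=r+\log(ep)$ and fix an integer $t\ge\max(J,qr/\ell)$.

We assume that there are $0<\kappa_-\le\kappa_+$ and an integer $d>100(\kappa_+/\kappa_-)^2t$ such that
$$\begin{aligned}\|XD\|_F&\ge\kappa_-\|D\|_F&&\text{for all }D\in\mathbb R^{p\times q}\text{ with }\|D\|_{2,1}\le5\sqrt t\,\|D\|_F,\\ \|X_A\|&\le\kappa_+&&\text{for all sets }A\text{ of at most }d\text{ columns.}\end{aligned}\tag{8}$$
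These are restricted and sparse eigenvalue conditions of the usual kind (Bickel et al., 2009), and they allow $p\gg n$.

**Theorem 4.** *Assume (8), and put $\lambda=8\sigma\kappa_+\sqrt\ell$, $\varepsilon=6\sigma\sqrt{d\ell}$ and $\nu=\sigma_r(XB^\circ)$. With probability at least $1-1/p$, every global minimizer satisfies $\|X(B^*-B^\circ)\|_F\le\varepsilon$, and the following holds simultaneously for all starting frames with $\sigma_r(V^{\circ\top}V^0)\ge20\varepsilon/\nu$:*
$$\Delta_{k+1}\le(4\varepsilon/\nu)^4\Delta_k\quad\text{for all }k\ge2,\qquad XU^kV^{k\top}\to XB^* .$$
*A uniformly random frame meets the starting condition with probability at least $1-40\sqrt{rq}\,\varepsilon/\nu$.*

The proof is in Appendix A.4. When $\kappa_+/\kappa_-$ is bounded and $t,d$ are as small as allowed, $\varepsilon^2$ has order $\sigma^2\{J(r+\log p)+qr\}$. This is the minimax order of the prediction error, up to replacing $\log(ep/J)$ by $\log(ep)$ (She, 2017).

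Thus a start with constant overlap succeeds once the weakest factor exceeds the statistical error by a constant multiple. A random start costs a further factor of order $\sqrt{rq}$. There is no condition on the strongest factor or on the smallest nonzero row of $B^\circ$.

## 6 Related Work

Chen, Huang (2012) and Bunea et al. (2012) introduced the alternating scheme for SRRR, and the latter showed that its accumulation points are stationary. She (2017) treated general thresholding rules and proved oracle inequalities for global minimizers. The closest results to ours are those of Dubois et al. (2019), who established a local proximal Polyak–Łojasiewicz inequality for small penalties, and Qian et al. (2020), who deduced (1) by comparing the U-step with a proximal gradient step. Our proof also compares the gap with the progress of one step, but it measures that progress in fitted values.

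For related sparse low-rank estimators, Yu et al. (2020) proved linear convergence to within statistical error of the truth. Theorem 4 gives convergence to the exact optimum of the penalized criterion. Ha, Barber (2017) observed, under restricted convexity assumptions, that alternating minimization can benefit from its better-conditioned block. Polar iterations of the same type appear in sparse principal component analysis (Journée et al., 2010), where Solari (2026) derived local rates under a strict threshold margin. Gaps between singular values have been used to certify stationary points of rank-constrained problems by Olsson et al. (2017) and Ha et al. (2020).

Several ingredients of our proofs are borrowed. At $\lambda=0$ the algorithm is subspace iteration, and the limiting factor $(s_{r+1}/s_r)^4$ in (5) is classical. The proof of Theorem 3 uses the tangent of the largest principal angle as a potential, as in Hardt, Price (2014). Its second stage is a penalized analogue of the weak quasi-convexity argument of Alimisis, Vandereycken (2022). The error and sparsity bounds in Appendix A.4 adapt standard arguments (Bickel et al., 2009; Bunea et al., 2012; She, 2017).

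## 7 Summary and Discussion

We have determined, as a function of the spectrum of the least squares fit, the largest sublevel set on which alternating minimization for SRRR always finds the global minimum. We have also determined the worst-case contraction factor at each level inside that set. Neither depends on the conditioning of the design.

Some cases remain outside the analysis. For large penalties the set (4) can be empty, and Theorem 4 addresses that situation only under a statistical model. The constants in Theorems 3 and 4 have not been optimized. We have also assumed exact U-steps and fully observed responses, so the imputation step of Qian et al. (2020) would need a separate argument.

## A Additional Proofs

### A.1 Proof of Lemma 4

Multiply $U^*$ and $V^*$ on the right by one orthogonal matrix so that $V^\top V^*$ is symmetric positive semidefinite. Put $D=V^*-V$. Lemmas 1 and 3 give $\|\hat YD\|_F^2\le b\|D\|_F^2$.

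Let $T=XU^+$, and write $\hat Y^\top T=VS+W$ with $V^\top W=0$. By Lemma 1, $S$ is symmetric and $S\succeq aI$. Since $V$ and $V^*$ are frames,
$$2\langle VS,D\rangle=-\operatorname{Tr}(DSD^\top).\tag{9}$$
Apply (2) at $(U^+,V)$ with $(U',V')=(U^*,V^*)$. This gives
$$2\Delta(U^+,V)\le2\langle W,D\rangle-\operatorname{Tr}(DSD^\top)+b\|D\|_F^2.\tag{10}$$

**The U-step.** The right side of (10) is at most
$$2\langle W,D\rangle-(a-b)\|D\|_F^2\le\|W\|_F^2/(a-b).$$
Since $V$ is optimal for $U$, Lemma 2 gives $W=P_V^\perp\hat Y^\top(T-XU)$. Using (2) with $(U',V')=(U,V)$, we obtain
$$\|W\|_F^2\le b\|T-XU\|_F^2\le2b\big(\Delta(U,V)-\Delta(U^+,V)\big).$$
Hence $(a-b)\Delta(U^+,V)\le b(\Delta(U,V)-\Delta(U^+,V))$, which is the first claim.

**The V-step.** Put $\theta=1-\rho\in(0,1]$, and for $u\ge0$ define
$$\psi(u)=\operatorname{Tr}\big[(S^2+uW^\top W)^{1/2}\big]-\operatorname{Tr}S .$$
The trace of the square root is concave on positive semidefinite matrices. So $\psi$ is concave with $\psi(0)=0$, and hence $\psi(u)\le u\psi(1)$ for $u\ge1$. The V-step lowers $g$ by exactly $\|\hat Y^\top T\|_*-\operatorname{Tr}S=\psi(1)$.

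Since $b\|D\|_F^2\le\rho\operatorname{Tr}(DSD^\top)$, equations (9) and (10) give
$$\Delta(U^+,V)\le\langle W+\theta VS,\,V^*-V\rangle\le\|W+\theta VS\|_*-\theta\operatorname{Tr}S=\theta\,\psi(\theta^{-2})\le\psi(1)/\theta .$$
Therefore $\Delta(U^+,V^+)=\Delta(U^+,V)-\psi(1)\le\rho\,\Delta(U^+,V)$.

**The fitted values.** Put $T^*=XU^*$. By Lemmas 1 and 2, $\hat Y^\top T^*=V^*S^*$ with $S^*$ symmetric and $S^*\succeq T^{*\top}T^*\succeq aI$. Let $u^2=\operatorname{Tr}(DS^*D^\top)$ and $e=\|XU-T^*+\hat YD\|_F$. Then $\|\hat YD\|_F^2\le\rho u^2$ and $\|T^*D^\top\|_F\le u$.

Apply (2) at $(U^*,V^*)$ with $(U',V')=(U,V)$, and use the analogue of (9). This gives $2\Delta(U,V)\ge(1-\rho)u^2+e^2$. On the other hand,
$$\|X(UV^\top-B^*)\|_F\le\|XU-T^*\|_F+\|T^*D^\top\|_F\le e+2u .$$
The last claim follows from $(e+2u)^2\le5(e^2+u^2)$. □

### A.2 Proof of Theorem 2

**Construction.** Take $n=p=q$ and $Y=\operatorname{diag}(s_1,\dots,s_q)$. Let $e_j$ be the coordinate vectors and $L=\operatorname{span}(e_r,e_{r+1})$. Below, $Y^{-1}$ denotes the inverse on $L$.

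Given $h\in(s_{r+1}^2,s_r^2)$, choose an orthonormal basis $v,w$ of $L$ with $\|Y^{-1}v\|^2=1/h$. Direct calculation gives
$$\beta:=\|Yw\|^2=s_r^2s_{r+1}^2/h,\qquad w^\top Y^2v\ne0 .$$
For $0<\alpha\le h$, define
$$z=Yv-\alpha Y^{-1}v,\qquad v_\phi=v\cos\phi+w\sin\phi,\qquad t_\phi=Yv_\phi-z .$$
Then $t_0=\alpha Y^{-1}v$, and
$$Yt_\phi=\alpha v+Y^2(v_\phi-v),\qquad\|t_\phi\|^2=\alpha^2/h-(\alpha-\beta)\phi^2+O(\phi^3).\tag{11}$$

For $\alpha<h$, the number $\lambda_0=\langle t_0,z\rangle/\|t_0\|=\sqrt h\,(1-\alpha/h)$ is positive, and it tends to zero as $\alpha\uparrow h$. The vector $z$ stays away from zero, because $\langle Yw,z\rangle=w^\top Y^2v$. We always take $\alpha$ close enough to $h$ that $\lambda_0<\min(1,\eta,s_r,\|z\|)$.

For $0<\lambda\le\lambda_0$, let $x_+,x_-$ be the two unit vectors of $L$ with $\langle x_\pm,z\rangle=\lambda$. They are linearly independent. A vector $y\in L$ is a combination of them with two positive coefficients exactly when $\langle y,z\rangle>\lambda\|y\|$. The coefficients then sum to $\langle y,z\rangle/\lambda$.

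In both examples, column $j$ of $X$ is $e_j$ for $j\notin\{r,r+1\}$. Define
$$V_\phi=(e_1,\dots,e_{r-1},v_\phi),\qquad T_\phi=\big((s_1-\lambda)e_1,\dots,(s_{r-1}-\lambda)e_{r-1},t_\phi\big).$$
The residual $YV_\phi-T_\phi=(\lambda e_1,\dots,\lambda e_{r-1},z)$ does not depend on $\phi$.

**Part (b).** Here $\beta<h$, so we may assume $\beta<\alpha$. Take $\lambda=\lambda_0/2$, and use $x_+,x_-$ as the two remaining columns of $X$. For small $\phi$, the vector $t_\phi$ has positive coefficients on both. Thus (3) holds, and the U-step at $V_\phi$ returns the fit $T_\phi$.

The columns of $YT_\phi$ are orthogonal and nonzero, so the V-step normalizes them. By (11), it returns $V_{\phi^+}$ with
$$\phi^+=(\beta/\alpha)\phi+O(\phi^2).$$
Hence $\phi=0$ is a fixed point. Its margin is $\alpha^2/h-O(\lambda)$, which exceeds $s_rs_{r+1}$ for $\alpha$ near $h$. By Theorem 1 it is a global minimizer.

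By (11), twice the gap after the U-step at $V_\phi$ is $(\alpha-\beta)\phi^2+O(\phi^3)$. The V-step reduces this by
$$2\|Yt_\phi\|\big(1-\cos(\phi^+-\phi)\big)=(\alpha-\beta)^2\phi^2/\alpha+O(\phi^3).$$
Starting from a small $\phi_0\ne0$, we therefore have $\phi_k\to0$, $\phi_k\neq0$ and
$$2\Delta_{k+1}=(\beta/\alpha)(\alpha-\beta)\phi_k^2+O(\phi_k^3).$$
So $\Delta_{k+1}/\Delta_k\to(\beta/\alpha)^2$. As $\alpha\uparrow h$, this ratio tends to $(s_rs_{r+1}/h)^4$ and the limiting margin tends to $h$.

**Part (a).** Choose $h\in(s_{r+1}^2,s_rs_{r+1})$ with $h>s_rs_{r+1}-\eta$, so that $\beta>h$. At $\alpha=h$ we have $\langle t_\phi,z\rangle=\phi\,w^\top Y^2v+O(\phi^2)$. Together with (11), this lets us fix a small $\phi$ such that $\langle t_\phi,z\rangle>0$ and $\|t_\phi\|^2>h$ at $\alpha=h$.

Now take $\alpha<h$ close to $h$ and $\lambda=\lambda_0$, with the labels chosen so that $x_+=t_0/\|t_0\|$. Use $x_+$ and $(1-\lambda)x_-$ as the two remaining columns of $X$. By (3) and (11), $(X^{-1}T_0,V_0)$ is a fixed point. Its margin tends to $h$ as $\alpha\uparrow h$. Its active features are $e_1,\dots,e_{r-1},x_+$, and the inequality in (3) is strict for every other feature.

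Consider the problem restricted to these $r$ features. Its $(r+1)$st singular value is zero, and its other singular values are at most the $s_i$. The fixed point has positive margin in this problem, so it is globally optimal there by Theorem 1. The fit of the restricted U-step depends continuously on $V$, being a proximal map of $YV$. By the strict inequalities, the restricted U-step also solves the full U-step for $V$ near $V_0$. The fixed point is therefore a local minimizer of the full problem.

Finally, representing $t_\phi$ costs a penalty of at most $\langle t_\phi,z\rangle/(1-\lambda)$. Consequently
$$\Gamma(X^{-1}T_\phi,V_\phi)-\Gamma(X^{-1}T_0,V_0)\ge\|t_\phi\|^2-\frac{2\lambda}{1-\lambda}\langle t_\phi,z\rangle-\frac{\alpha^2}h .$$
This is positive for $\alpha$ near $h$, so the local minimizer is not global. □

### A.3 Proof of Theorem 3

Consider a U-step from a frame $V$. Write $Z=\hat YV$, $T=XU^+$ and $R=Z-T$. By (3),
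$$\|N^\top\hat Y^\top R\|_*=\Big\|\sum_j(U_0)_{j\cdot}^\top\,x_j^\top R\Big\|_*\le\omega.\tag{12}$$

**Step 1: the angle decreases.** Suppose that $\tau\ge1$ satisfies $\omega\sqrt{1+\tau^2}\le\delta/4$ and
$$\|P_N^\perp Vx\|\le\tau\|N^\top Vx\|\quad\text{for all }x\in\mathbb R^r.\tag{13}$$
Fix $x\ne0$ and put $\alpha=\|N^\top Vx\|$. Then $\|x\|\le\alpha\sqrt{1+\tau^2}$, so (12) gives $\|N^\top\hat Y^\top Rx\|\le\delta\alpha/4$. Hence
$$\|N^\top\hat Y^\top Tx\|\ge(s_r^2-\delta/4)\alpha>0.\tag{14}$$

Let $P$ be the orthogonal projection onto the column space of $\hat YN$. We have
$$\langle PTx,Rx\rangle\le\langle PZx,Rx\rangle=\langle N^\top Vx,N^\top\hat Y^\top Rx\rangle\le\delta\alpha^2/4,$$
while $\langle Tx,Rx\rangle\ge0$ by Lemma 1. Therefore $y=\|(I-P)Tx\|$ satisfies
$$y^2=\langle(I-P)Tx,\,Zx-Rx\rangle\le y\,s_{r+1}\tau\alpha+\delta\alpha^2/4 .$$
If $y>s_{r+1}\tau\alpha$, multiplying by $s_{r+1}/y$ gives $s_{r+1}y\le s_{r+1}^2\tau\alpha+\delta\alpha/(4\tau)$. Otherwise this bound is immediate. In either case,
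$$\|P_N^\perp\hat Y^\top Tx\|\le s_{r+1}y\le(s_{r+1}^2+\delta/4)\tau\alpha.\tag{15}$$

By (14), $\hat Y^\top T$ has rank $r$, so its column space is that of $V^+$. By (14) and (15), $V^+$ satisfies (13) with $\tau$ replaced by
$$\tau\,\frac{s_{r+1}^2+\delta/4}{s_r^2-\delta/4}\le(1-\gamma/2)\tau .$$
The value $\tau=1/c_0$ is admissible for $V^0$, since $\sqrt2\,\omega/c_0\le\delta/4$. By induction, $V^k$ satisfies (13) with $\tau=\max\{1,(1-\gamma/2)^k/c_0\}$. In particular, $\tau=1$ is valid for all $k\ge K_1=\lceil(2/\gamma)\log(1/c_0)\rceil$.

**Step 2: the objective decreases.** Let $V$ satisfy (13) with $\tau=1$. Change the orthonormal bases of $V$ and $N$ to principal vectors, rotating $U^+$ together with $V$. This preserves (12). The columns now satisfy
$$v_i=n_i\cos\theta_i+f_i\sin\theta_i,\qquad0\le\theta_i\le\pi/4 .$$
Here $f_i=0$ if $\theta_i=0$, and the other $f_i$ are orthonormal and orthogonal to $N$. Put $u_i=n_i\sin\theta_i-f_i\cos\theta_i$, so that $n_i/\cos\theta_i-v_i=u_i\tan\theta_i$. With $T_i$ the $i$th column of $T$, define
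$$a_i=\langle\hat Yv_i,T_i\rangle\ge0,\qquad w_i=\langle\hat Yu_i,T_i\rangle,\qquad\mu_i=\|\hat Yn_i\|^2\ge s_r^2 .$$

Since $\hat Yn_i\perp\hat Yf_i$, the norm of $\hat Y$ on $\operatorname{span}(n_i,f_i)$ is $\sqrt{\mu_i}$. Also $\|T_i\|\le\|\hat Yv_i\|\le\sqrt{\mu_i}$, because $T^\top R\succeq0$. Thus $(a_i^2+w_i^2)^{1/2}\le\mu_i$. These spans are mutually orthogonal, so choosing the best unit vector in each of them gives a feasible frame. It follows that
$$\Gamma(U^+,V^+)-\Gamma(U^+,V)\ge2\sum_i\Big(\sqrt{a_i^2+w_i^2}-a_i\Big)\ge\sum_i\frac{w_i^2}{\mu_i}.\tag{16}$$

Let $\xi=s_r^2-m(U^+,V)=\|\hat YN\|_F^2-\|T\|_F^2$, and let $\xi_0=\|\hat YN\|_F^2-\|Z\|_F^2$. Then
$$\xi_0=\sum_i\big(\mu_i-\|\hat Yf_i\|^2\big)\sin^2\theta_i\ge\frac\gamma2\sum_i\mu_i\tan^2\theta_i .\tag{17}$$
The absolute diagonal entries of a matrix sum to at most its nuclear norm. Using this with (12), and $2\langle Z,T\rangle\le\|Z\|_F^2+\|T\|_F^2$, we get
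$$\sum_iw_i\tan\theta_i=\|\hat YN\|_F^2-\langle Z,T\rangle-\sum_i\frac{\langle\hat Yn_i,R_i\rangle}{\cos\theta_i}\ge\frac{\xi_0+\xi}2-\sqrt2\,\omega .$$

Suppose that $\xi>\delta/4$. Since $\omega\le\delta/24$, the last expression is at least $(\xi_0+\xi)/4>0$. In particular some $\theta_i$ is nonzero, so $\xi_0>0$. By Cauchy–Schwarz and (17), the gain in (16) is at least
$$\frac{(\xi_0+\xi)^2/16}{2\xi_0/\gamma}\ge\frac{\gamma\xi}8 .$$
In all cases, then, $s_r^2-m(U^+,V^+)\le\max\{\delta/4,(1-\gamma/8)\xi\}$.

We always have $\xi\le\sum_{i\le r}s_i^2$. After a further $K_2=\lceil(8/\gamma)\log(4\sum_{i\le r}s_i^2/\delta)\rceil$ iterations, the margin is therefore at least $s_r^2-\delta/4$. From then on (4) and (7) hold. The bound on $k$ in the theorem is at least $K_1+K_2$.

**Step 3: random frames.** We use two facts about matrices $G$ with independent standard normal entries:

- If $G$ is $a\times b$, then $\mathbb E\|G\|\le\sqrt a+\sqrt b$ (Davidson, Szarek, 2001).
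- If $G$ is $r\times r$, then $\mathbb P(\sigma_r(G)\le u)\le u\sqrt r$ (Edelman, 1988; see Rudelson, Vershynin, 2010).

The span of a uniform frame is distributed as that of a $q\times r$ Gaussian matrix. Let $G_1,G_2$ be the independent blocks of this matrix along $N$ and along its complement. Then $c_0^{-2}=1+\|G_2G_1^{-1}\|^2$. For $u\le1/\sqrt2$, the event $c_0<u$ implies $\sigma_r(G_1)<\sqrt2\,u\|G_2\|$. Hence
$$\mathbb P(c_0<u)\le\sqrt{2r}\,u\,(\sqrt{q-r}+\sqrt r)\le2\sqrt{rq}\,u.\tag{18}$$
The final bound is trivial for larger $u$. Taking $u=24\omega/\delta$, and noting that $c_0>0$ almost surely, completes the proof. □

### A.4 Proof of Theorem 4

**Step 1: the noise.** Let $H_A$ be the orthogonal projection onto the column space of $X_A$. Let $\Pi$ range over orthogonal projections on $\mathbb R^q$ of rank at most $2r$. Write $E=G\Sigma_E^{1/2}$ with $G$ standard Gaussian.

The variable $\sup_\Pi\|H_AE\Pi\|_F$ is a $\sigma$-Lipschitz function of $G$, with mean at most $\sigma\sqrt{2r}(\sqrt{|A|}+\sqrt q)$. By Gaussian concentration, it exceeds its mean by more than $\sigma u$ with probability at most $e^{-u^2/2}$. Take $u=2\sqrt{|A|\log(ep)}$. The failure probabilities over nonempty $A$ sum to at most $\sum_{j\ge1}p^j(ep)^{-2j}\le1/p$. Outside this event, Cauchy–Schwarz and $qr\le t\ell$ give
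$$\|H_AE\Pi\|_F^2\le8\sigma^2\ell\,(|A|+t)\quad\text{for all }A\text{ and }\Pi.\tag{19}$$
We assume (19) from now on. In particular, $\|H_AE\|\le\varepsilon$ whenever $|A|\le3d$.

**Step 2: error and sparsity bounds.** By (8) and (19), any $t$ or fewer rows of $X^\top E\Pi$ have joint Frobenius norm at most $\lambda\sqrt t/2$. Every row outside the $t$ largest therefore has norm at most $\lambda/2$. Thus, for every $D$,
$$\langle E\Pi,XD\rangle\le\tfrac\lambda2\big(\sqrt t\,\|D\|_F+\|D\|_{2,1}\big).$$

Suppose that $\frac12\|Y\Pi-XB\|_F^2+\lambda\|B\|_{2,1}$ is no larger at a matrix $B$ than at $B^\circ\Pi$, and put $D=B-B^\circ\Pi$. Since $B^\circ$ has at most $t$ nonzero rows,
$$\tfrac12\|XD\|_F^2\le\langle E\Pi,XD\rangle+\lambda\big(2\sqrt t\,\|D\|_F-\|D\|_{2,1}\big)\le\tfrac\lambda2\big(5\sqrt t\,\|D\|_F-\|D\|_{2,1}\big).$$
So $D$ lies in the cone in (8), and
$$\|XD\|_F\le5\lambda\sqrt t/\kappa_-<4\sigma\sqrt{d\ell}\le\varepsilon.\tag{20}$$

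We apply (20) twice. First, let $U$ be optimal for an arbitrary frame $V$, and take $\Pi=VV^\top$ and $B=UV^\top$. Second, take $B=B^*$, with $\Pi$ the projection onto the joint span of $V^*$ and $V^\circ$. This gives
$$\|XU-XB^\circ V\|_F<4\sigma\sqrt{d\ell}\le\varepsilon,\qquad\|X(B^*-B^\circ)\|_F\le\varepsilon.\tag{21}$$

Every such $U$, including $U^*$, has fewer than $d$ nonzero rows. Otherwise, for a set $A$ of $d$ active features, (3), (8), (19) and (21) would give
$$\lambda\sqrt d=\|X_A^\top(YV-XU)\|_F<\kappa_+\big(4\sigma\sqrt{d\ell}+4\sigma\sqrt{d\ell}\big)=\lambda\sqrt d .$$

**Step 3: alignment.** Let $c_k=\sigma_r(V^{\circ\top}V^k)$, and suppose that $c_k>0$. Let $P$ be the orthogonal projection onto the column space of $XU^{k+1}$.

Since $XB^\circ=XB^\circ V^k(V^{\circ\top}V^k)^{-1}V^{\circ\top}$, inequality (21) gives $\|(I-P)XB^\circ\|\le\varepsilon/c_k$. Sparsity of $U^{k+1}$ gives $\|PE\|\le\varepsilon$, and Lemma 2 gives $PYP^\perp_{V^{k+1}}=0$. Therefore
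$$\nu\sqrt{1-c_{k+1}^2}\le\|XB^\circ P_{V^{k+1}}^\perp\|=\big\|\big((I-P)XB^\circ-PE\big)P_{V^{k+1}}^\perp\big\|\le2\varepsilon/c_k.\tag{22}$$
The starting condition says $c_0\nu\ge20\varepsilon$, and in particular $\nu\ge20\varepsilon$. Induction in (22) now gives $c_k\ge0.99$ for all $k\ge1$.

**Step 4: contraction.** Fix $k\ge2$. Let $A$ be the union of the supports of $U^k$, $U^{k+1}$ and $U^*$, so that $|A|\le3d$. Restricting the design to $X_A$ preserves the global minimum value. It also preserves each optimality relation required in Lemma 4. In the restricted problem, $\hat Y$ is replaced by $H_AY$.

By (21) and (22),
$$\|H_AYP_{V^k}^\perp\|\le2\varepsilon/0.99+\varepsilon\le3.1\varepsilon,\qquad\|H_AYP_{V^*}^\perp\|\le2\varepsilon,$$
and
$$\sigma_r(XU^{k+1})\ge0.99\nu-\varepsilon\ge0.94\nu,\qquad\sigma_r(XU^*)\ge\nu-\varepsilon\ge0.94\nu .$$
Lemma 4 applies with $b=(3.1\varepsilon)^2$ and $a=(0.94\nu)^2$, for which $\rho\le(4\varepsilon/\nu)^2\le1/25$. It yields the stated contraction and the convergence of the fitted values. The claim about a random start is (18), with $V^\circ$ in place of $N$ and $u=20\varepsilon/\nu$. □
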